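\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Equilibrium payoffs in finite games with several correlation devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Between Nash equilibrium and correlated equilibrium lie the equilibria generated by a network of independent devices, each sending private signals, possibly with infinitely many values, to a group of players. We determine, for every network, which sets are sets of equilibrium payoffs of finite games with real payoffs. Suppose that there are at least three players and that no device reaches them all, and call a player reached by several devices a hub. If no device reaches two hubs, the payoff sets are exactly the nonempty compact semi-algebraic sets. If two players share two devices, they are exactly the nonempty bounded analytic (Suslin) sets. In all other cases, for instance with three players and one device per pair, they are exactly the nonempty compact sets.
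\end{abstract}

\section{Introduction}

The correlated equilibrium payoffs of a finite game form a polytope (Aumann, 1974), and its Nash equilibrium payoffs form a compact semi-algebraic set. Lehrer, Solan and Viossat (2011) proved that every polytope arises, and that the Nash payoff sets of two-player games are the finite unions of rectangles. They asked what happens with more players. Levy (2016) and Vigeral and Viossat (2016) obtained every nonempty compact semi-algebraic set as a projection, by adding players. Vigeral (preprint) showed that with three players or more no projection is needed.

These results concern two extreme situations: either no two players can correlate, or one device reaches everybody. We characterize the possible payoff sets for every network of independent devices. Exactly five classes of sets occur. Three are those just mentioned. The other two are the class of all nonempty compact sets and the class of all nonempty bounded analytic sets.

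For example, suppose that each pair among three players has its own device. Then any nonempty compact subset of $\R^3$, such as a Cantor set, is the set of equilibrium payoffs of a finite game played once. With four players and devices for $\{1,2,3\}$ and $\{1,2,4\}$, the payoff set need not be closed, or even Borel. In both examples some equilibrium payoffs cannot be approximated by equilibria with finitely many signals, and the payoff set cannot be computed from the game.

These phenomena are due to incentives. Rosset, Gisin and Wolfe (2018) showed that, when incentives are ignored, the distributions of actions that a network can generate require boundedly many signals and form a closed semi-algebraic set. We adapt their argument to networks in which no device reaches two players who both have another device. In every other network, we build a finite game that forces the devices to produce an infinite information structure, the one of Rubinstein's (1989) electronic mail game. The players can then be made to carry out an infinite computation along it. Forcing an infinite object by finitely many constraints is in the spirit of Lov\'asz and Szegedy (2011), and the failure of closedness has a counterpart for quantum correlations (Slofstra, 2019).\\

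\emph{Notations and definitions}: the set of players is $N=\{1,\dots,n\}$, with $n\geq 2$. A game $G$ has finite strategy sets $S_i$ and payoff functions $u_i:S=\prod_i S_i\to\R$. A \emph{network} is a family $\K$ of nonempty subsets of $N$, called \emph{devices}, that covers $N$ and in which no device contains another.\footnote{A device contained in another could be merged with it.} A \emph{hub} is a player who belongs to at least two devices.

In a \emph{play}, each device $F$ draws a vector of signals $\omega_F=(\omega_{F,i})_{i\in F}$, and the vectors $\omega_F$ are independent. Signals lie in standard Borel spaces, which may be taken to be $[0,1]$. Player $i$ observes $(\omega_{F,i})_{F\ni i}$, and his action $s_i\in S_i$ is a Borel function of these signals. Private randomization is included in the signals. We write $E_i$ for expectation conditional on the signals of player $i$, and omit the words ``almost surely''. A play is an \emph{equilibrium} if
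\begin{equation}\label{eq:eq}
E_i[u_i(s)]\geq E_i[u_i(t_i,s_{-i})]\qquad\text{for all } i\in N,\ t_i\in S_i .
\end{equation}
The set of expected payoff vectors of equilibria, over all laws of the $\omega_F$, is denoted by $EP_\K(G)$. It is the set of Nash equilibrium payoffs if all devices are singletons, and the set of correlated equilibrium payoffs if $\K=\{N\}$. It always lies between these two sets, so it is nonempty and bounded.

A \emph{rectangle} is a product of two compact intervals. A subset of $\R^n$ is \emph{analytic} if it is a continuous image of a Polish space. The analytic subsets of a cube $I^n$ are the projections of the $G_\delta$ subsets of $I^{n+1}$. They include all Borel subsets, and others (Kechris, 1995, section 14).

\section{Main results}

\begin{theorem}\label{th:main}
Fix a network $\K$. As $G$ ranges over the $n$-player games, the sets $EP_\K(G)$ are exactly the nonempty subsets of $\R^n$ that are:
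\begin{itemize}
\item[(a)] polytopes, if $\K=\{N\}$;
\item[(b)] finite unions of rectangles, if $n=2$ and $\K=\{\{1\},\{2\}\}$;
\item[(c)] compact and semi-algebraic, if $n\geq3$, $\K\neq\{N\}$ and no device contains two hubs;
\item[(d)] compact, if some device contains two hubs but no two players share two devices;
\item[(e)] bounded and analytic, if two players share two devices.
\end{itemize}
\end{theorem}

Every network falls in exactly one case. Cases (a) and (b) are due to Lehrer, Solan and Viossat (2011), and case (c) with singleton devices is due to Vigeral. The following proposition, proved in the appendix, gives the necessary conditions in (c), (d) and (e).

\begin{proposition}\label{prop:nec}
The set $EP_\K(G)$ is always analytic. It is compact if no two players share two devices. If no device contains two hubs, it is also semi-algebraic, and signals with $|S|$ values suffice to generate it.
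\end{proposition}

The rest of the text constructs games with prescribed payoff sets. We start with two tools. A random variable \emph{depends on} $\mathcal A\subset\K$ if it is a function of $(\omega_F)_{F\in\mathcal A}$. It is \emph{known} to a player if it is a function of his signals.

\begin{lemma}\label{lm:ind}
Let $Y$ be a bounded random variable.
\begin{itemize}
\item[(i)] If $Y$ is known to all members of a nonempty set $H$ of players, it depends on the devices that contain $H$.
\item[(ii)] If $Y$ depends on $\mathcal A$, then $E_i[Y]$ is a function of the signals $\omega_{F,i}$ with $i\in F\in\mathcal A$.
\item[(iii)] If $i\in F\in\K$, $|F|\geq2$, and $Y$ is known to all members of $F\setminus\{i\}$, then $E_i[Y]$ is a function of $\omega_{F,i}$.
\end{itemize}
\end{lemma}

\begin{proof}
By independence, a variable that depends on $\mathcal A$ and on $\mathcal B$ depends on $\mathcal A\cap\mathcal B$. This gives (i). In (ii), the other signals of player $i$ are independent of $(\omega_F)_{F\in\mathcal A}$. Point (iii) follows from (i) and (ii), as $F$ is the only device containing $F$.
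\end{proof}

A \emph{constrained game} consists of a game, a set $Z\subset S$ of \emph{allowed} profiles and, for each player, finitely many functions $g:S\to\R$ called his \emph{tests}. A \emph{solution} is a play such that $s\in Z$ and
\begin{equation}\label{eq:sol}
E_i[u_i(s)]\geq E_i[u_i(t_i,s_{-i})]+\big|E_i[g(t_i,s_{-i})]\big|
\end{equation}
for all $i$, all $t_i$, and all $g$ equal to $0$ or to a test of player $i$. A solution is an equilibrium. Moreover it \emph{passes the tests}, meaning that $E_i[g(s)]=0$ for every test $g$ of player $i$. To see this, apply (\ref{eq:sol}) on the event $\{s_i=t_i\}$.

The next lemma removes the constraints at the cost of one additional payoff. It uses weak dominance in the manner of Lehrer, Solan and Viossat (2011).

\begin{lemma}\label{lm:filter}
Let $\K\neq\{N\}$. For any constrained game and any $z\in\R^n$, there is a game $G'$ such that $EP_\K(G')$ consists of $z$ and of the payoffs of the solutions.
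\end{lemma}

\begin{proof}
In $G'$, player $i$ chooses either a \emph{plain} strategy $s_i\in S_i$ or an \emph{objection} $(t_i,g)$, where $t_i\in S_i$ and $g$ is $0$, one of his tests, or the opposite of one of his tests. If the other players choose plain strategies $s_{-i}$, then $s_i$ yields $u_i(s)-\one_{s\notin Z}$ and $(t_i,g)$ yields $u_i(t_i,s_{-i})+g(t_i,s_{-i})$. If another player objects, plain strategies yield $z_i-1$ and objections yield $z_i$.

The objection $(s_i,0)$ is never worse than $s_i$. It is strictly better unless all others are plain and $s\in Z$. Hence, in equilibrium, either everybody objects, or everybody is plain and $s\in Z$. The first event is known to all players, so it has probability $0$ or $1$ by lemma \ref{lm:ind}(i). A play in which everybody objects is an equilibrium, with payoff $z$. A plain play with $s\in Z$ is an equilibrium of $G'$ if and only if (\ref{eq:sol}) holds.
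\end{proof}

To realize a nonempty set $U$, it is thus enough to realize it as the set of payoffs of the solutions of a constrained game, and to take $z\in U$.

\begin{proposition}\label{prop:semi}
In case (c), every nonempty compact semi-algebraic set $U\subset\R^n$ is of the form $EP_\K(G)$.
\end{proposition}

\begin{proof}
Take distinct devices $F$ and $F'$, and number the players so that $1\in F\setminus F'$ and $2\in F'\setminus F$. If these two players shared a device, both would be hubs. So they share none, and their actions are independent in every play.

A closed semi-algebraic set is a finite union of finite intersections of sets $\{p\geq0\}$, with $p$ a polynomial (Bochnak, Coste and Roy, 1998, theorem 2.7.2). Write $U=\bigcup_a\bigcap_b\{p_{ab}\geq0\}$. Then $z\in U$ if and only if
$$\prod_a\sum_b\,(p_{ab}(z)-y_{ab}^2)^2=0$$
for some $y$, which can be taken in a fixed bounded set. Introduce new variables for the monomials. This gives a cube $C$ and finitely many polynomials $q$ of degree at most $2$ such that $U$ is the projection, on the first $n$ coordinates, of their common zeros in $C$. Write $q(w)=\tilde q(w,w)$, with $\tilde q$ affine in each argument.

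Let players $1$ and $2$ choose vertices $w^1$ and $w^2$ of $C$, the other players having one strategy. Player $1$ receives $w^2_1$ and player $i\geq2$ receives $w^1_i$. All profiles are allowed. The tests of player $3$ are the coordinates of $w^1-w^2$ and the functions $\tilde q(w^1,w^2)$.

In a solution, $w^1$ and $w^2$ have the same mean $w$. By independence, $q(w)=0$ for every $q$, so the payoff $(w_1,\dots,w_n)$ is in $U$. Conversely, if $w\in C$ is a common zero, independent private lotteries with mean $w$ form a solution, since no player affects his own payoff.
\end{proof}

\section{Universality}

From now on, some device $F$ contains two hubs, say players $1$ and $2$. We write $\{i,j\}=\{1,2\}$. Choose a device $F_i\neq F$ containing $i$, and a player $h_i\in F_i\setminus F$, called the \emph{helper} of $i$. It may be that $F_1=F_2$ or $h_1=h_2$. For $k\geq0$, let $x_k=2^{-k}$ and let $i(k)\in\{1,2\}$ have the parity of $k$.

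We first define a constrained game, the \emph{chain game}. In it, player $i$ compares a belief $X_i$ that comes from $F$ with a belief $R_i$ about his helper, and player $j$ checks the frequency of the outcome. The strategies have the following components.
\begin{itemize}
\item Every member of $F\setminus\{j\}$ names a \emph{message} $m_i=(\ell_i,\xi_i)$. Here $\xi_i\in\{0,1\}$, and the \emph{labels} are $\ell_1\in\{*,1,3\}$ and $\ell_2\in\{0,2\}$. A profile is allowed if all copies of each message agree. In formulas, $m_i$ is the copy named by player $i$.
\item The helper $h_i$ names $r_i\in\{0,1\}$.
\item Player $i$ names four \emph{bets} in $\{0,1\}$: $b_i$, $b_i'$, and $e_k$ for the two $k\in\{0,1,2,3\}$ with $i(k)=i$.
\end{itemize}
Player $i$ \emph{leads} if $\ell_j\equiv\ell_i+1 \pmod 4$, with $*$ read as $1$. Let $\lambda_i$ be the indicator of this event, so that $\lambda_1+\lambda_2=1$. Let $p_i=1$ if $\ell_i=*$ and $p_i=1/3$ otherwise, and let $\tau_i=\lambda_i\xi_j/p_i$. For a large integer $M$, the payoff of player $i$ is
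\begin{equation}\label{eq:pay}
-M(\lambda_i-p_i)^2+b_i(\tau_i-r_i)+b_i'(\tau_i/4-r_i)+\sum_{k\leq3,\ i(k)=i}e_k(x_k-r_i).
\end{equation}
The other players receive $0$. Put
$$X_i=E_i[\tau_i],\quad R_i=E_i[r_i],\quad E_i^+[Y]=E_i[\lambda_iY]/p_i,\quad E_i^-[Y]=\tfrac32E_i[\lambda_jY].$$
The tests of player $i$ are those expressed by the equations
\begin{align}
&E_i[\lambda_i]=p_i, \tag{T1}\\
&X_i=1/2\ \text{ if }\ell_i=*,\qquad X_i=E_i^-[b_j]/4\ \text{ otherwise}, \tag{T2}\\
&E_i^+[b_j]=X_i,\qquad E_i^+[b_j']=X_i/16, \tag{T3}\\
&E_i[e_k]=x_{k+1}\quad\text{for } k\leq 3,\ i(k)=j. \tag{T4}
\end{align}
Each has the form $E_i[g(s)]=0$, where $g$ depends on the strategy of player $i$ only through $\ell_i$. Under (T1), $E_i^+$ is the expectation of player $i$ given that he leads. If $\ell_i\neq*$, then $E_i^-$ is his expectation given that $j$ leads.

An \emph{enlargement} of the chain game is obtained by the following operations: adding components to strategies or messages; forbidding more profiles; giving player $i\in\{1,2\}$ more tests that depend on his strategy only through $\ell_i$; and adding to any player's payoff a term that does not depend on his own strategy.

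Say that the bets are \emph{optimal} if $b_i$, $b_i'$ and $e_k$ equal $1$ when $R_i$ is strictly below $X_i$, $X_i/4$ and $x_k$ respectively, and equal $0$ when it is strictly above.

\begin{lemma}\label{lm:crit}
Fix an enlargement and let $M$ be large enough. A play is a solution if and only if it is allowed, passes the tests, and has optimal bets. In a solution, $\ell_i$ and $X_i$ are functions of $\omega_{F,i}$, and $R_i$ depends on $\K\setminus\{F\}$.
\end{lemma}

\begin{proof}
The three conditions are necessary, since a solution is an equilibrium and (\ref{eq:pay}) is additive in the bets.

The first term of (\ref{eq:pay}) is a quadratic scoring rule. The labels $*,1,3$ of player $1$ forecast the event $\{\ell_2=2\}$ with probabilities $1,\frac13,\frac23$. The labels $0,2$ of player $2$ forecast $\{\ell_1=3\}$ with probabilities $\frac23,\frac13$. Test (T1) says that the forecast equals the player's belief.

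Now assume the three conditions. A deviation that changes the label loses at least $M/9$ in the first term. This implies (\ref{eq:sol}) for large $M$, as all other terms are bounded independently of $M$. A deviation that keeps the label leaves the tests at $0$ and cannot improve the bets. The other players have no tests and do not affect their own payoffs. So the play is a solution.

Finally, distinct labels make distinct forecasts. Hence $\ell_i$, and then $X_i$, are determined by the belief of player $i$ about $m_j$. This belief is a function of $\omega_{F,i}$ by lemma \ref{lm:ind}(iii). The claim on $R_i$ follows from lemma \ref{lm:ind}(ii), since $h_i\notin F$.
\end{proof}

We always take $M$ as in this lemma. The \emph{standard play} is the following. Device $F$ draws $L\geq1$ with $P(L=k)=2^{-k}$. The \emph{level} $T_i$ of player $i$ is the element of $\{L,L+1\}$ with the parity of $i$. His label is $*$ if $T_i=1$, and $T_i \bmod 4$ otherwise, so the player with the lower level leads. The bit $\xi_i$ equals $1$ with probability $x_{T_i-1}$. Device $F$ tells $T_i$ and $m_i$ to player $i$, and both messages to its other members. Device $F_i$ draws $R_i\in\{x_k: k\geq0,\ i(k)=i\}$ with
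\begin{equation}\label{eq:R}
P(R_i<x_k)=x_{k+1}\qquad(k\geq0,\ i(k)=i),
\end{equation}
and tells it only to $i$ and $h_i$. The helper chooses $r_i=1$ with probability $R_i$. All these lotteries are independent. Then $X_i=x_{T_i}$, and the bets are
$$b_i=\one_{R_i\leq X_i},\qquad b_i'=\one_{R_i<X_i/4},\qquad e_k=\one_{R_i<x_k}.$$
A player at level $k\geq2$ leads with probability $1/3$. At level $k\geq1$, the means of $b_i$ and $b_i'$ are $x_{k-1}$ and $x_{k+3}$. Tests (T1) to (T4) follow, so the standard play is a solution. We now show that every solution has this structure.

\begin{lemma}\label{lm:rigid}
In any solution of any enlargement, there is a function $L$ of $\omega_F$, with $P(L=k)=2^{-k}$ for $k\geq1$, such that $X_i=x_{T_i}$ and the labels are as in the standard play. Moreover $R_i$ has the same law as in the standard play, and $b_i=\one_{R_i\leq X_i}$. The expectation of (\ref{eq:pay}) is a rational number that does not depend on the solution.
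\end{lemma}

\begin{proof}
Let $y_i=E[b_i\mid\omega_F]$ and $y_i'=E[b_i'\mid\omega_F]$. Conditioning on $\omega_{F,i}$ and using lemmas \ref{lm:crit} and \ref{lm:ind}(ii), we see that (T2) and (T3) hold with $y_j,y_j'$ in place of $b_j,b_j'$. Since $R_i$ is independent of $\omega_F$ and the bets are optimal,
\begin{equation}\label{eq:y}
y_i\leq P(R_i\leq x)\quad\text{and}\quad y_i'\geq P(R_i<x/4)\qquad\text{when }X_i=x .
\end{equation}
For $k\geq1$, let $V_k=\{X_{i(k)}=x_k\}$. Let $O_k$ be the complement of $V_{k-2}\cup V_{k-4}\cup\cdots$, the indices being positive. Both events are known to player $i(k)$. We prove:
\begin{itemize}
\item[$(A_k)$] $P(R_{i(k)}<x_k)\leq x_{k+1}$, for $k\geq0$;
\item[$(B_k)$] $X_{i(k)}\leq x_k$ on $O_k$, and $P(V_k)>0$, for $k\geq1$;
\item[$(C_k)$] $V_k$ and $V_{k+1}$ coincide on the event that $i(k)$ leads, for $k\geq1$.
\end{itemize}
Note that (\ref{eq:y}), $(A_k)$ and, if $k\geq2$, $(A_{k-2})$ imply, for $k\geq 1$,
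\begin{equation}\label{eq:star}
y_{i(k)}\leq x_{k-1}\ \text{ on }\{X_{i(k)}\leq x_k\},\ \text{ with strict inequality outside }V_k .
\end{equation}

Statements $(A_0)$ to $(A_3)$ follow from (T4) and the optimality of $e_k$. By (T2), $X_1\leq1/2$ and $V_1=\{\ell_1=*\}$. By (T1),
$$1=E[\lambda_1+\lambda_2]=\tfrac23+\tfrac23P(V_1).$$
So $P(V_1)=1/2$ and $(B_1)$ holds.

Let $k\geq2$, $i=i(k)$ and $j=i(k-1)$. Assume $(A_m)$ for $m\leq k+1$, $(B_{k-1})$, and $(C_m)$ for $m\leq k-2$. We prove $(B_k)$, $(C_{k-1})$ and $(A_{k+2})$.

On the event that $j$ leads, $O_k$ and $O_{k-1}$ coincide. This follows from $(C_{k-3}),(C_{k-5}),\dots$ and from the fact that player $2$ never leads on $V_1$. Hence, on $O_k\cap\{j\text{ leads}\}$, $(B_{k-1})$ and (\ref{eq:star}) give $y_j\leq x_{k-2}$, with strict inequality outside $V_{k-1}$. As $\ell_i\neq*$ on $O_k$, test (T2) gives $X_i\leq x_{k-2}/4=x_k$ on $O_k$. Equality holds on $V_k\subset O_k$, so
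$$V_k\cap\{j\text{ leads}\}\subset V_{k-1}.$$

Conversely, the event $V_{k-1}\cap\{j\text{ leads}\}$ has positive probability and is contained in $O_k$. On this event, (\ref{eq:star}) gives $y_i\leq x_{k-1}$, with strict inequality outside $V_k$. By test (T3) of player $j$, the mean of $y_i$ on this event is $x_{k-1}$. So the event is contained in $V_k$. This proves $(C_{k-1})$ and $(B_k)$. On the same event, $y_i'\geq P(R_i<x_{k+2})$ by (\ref{eq:y}), and the mean of $y_i'$ is $x_{k-1}/16=x_{k+3}$ by (T3). This proves $(A_{k+2})$ and completes the induction.

The events $D_k=V_k\cap\{i(k)\text{ leads}\}$ are disjoint, and $P(D_1)=1/2$. For $k\geq2$, (T1) and $(C_{k-1})$ give $P(D_k)=\frac13P(V_k)$ and $P(D_{k-1})=\frac23P(V_k)$. Thus $P(D_k)=2^{-k}$, and these events have total probability $1$. Set $L=k$ on $D_k$. Then $X_i=x_{T_i}$ by $(C_k)$.

The labels are standard by induction on $k$. If the label of $i(k)$ on $V_k$ is $k \bmod 4$, then the label of $i(k+1)$ on $D_k$ is $k+1 \bmod 4$. This extends to all of $V_{k+1}$, because that player knows his label and gives $D_k$ probability $2/3$ there.

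In (T2) and (T3), the means of $y_{i(k)}$ on $D_k$ and on $D_{k-1}$ attain the bound (\ref{eq:star}). So $y_i=x_{k-1}$ on $V_k$, where $i=i(k)$. By (\ref{eq:y}) and $(A_{k-2})$, or trivially if $k=1$,
$$x_{k-1}=y_i\leq P(R_i\leq x_k)\leq x_{k-1}.$$
Hence $b_i=\one_{R_i\leq X_i}$. Also $P(R_i\leq x_{k+2})=x_{k+1}\geq P(R_i<x_k)$ for all $k\geq0$ with $i(k)=i$, so $R_i$ has the standard law.

Finally, the expectation of (\ref{eq:pay}) is
$$-\tfrac{2M}{9}P(\ell_i\neq*)+E\Big[(X_i-R_i)^++(X_i/4-R_i)^++\sum_{k\leq3,\ i(k)=i}(x_k-R_i)^+\Big].$$
The variables $X_i$ and $R_i$ are independent and have fixed laws. The series involved are geometric with rational data, so the value is rational.
\end{proof}

We use the levels as the dates of a computation. A \emph{program} consists of finitely many polytopes $Q_\kappa\subset[0,1]^D\times[0,1]^D$, with $D\geq n$, and of prescribed initial values $\bar w_r$ for some coordinates $r$. The indices $\kappa$ are called \emph{colors}, and some colors are \emph{marked}. A \emph{run} is an infinite sequence $(w_t,\kappa_t)_{t\geq0}$ such that $w_0$ has the prescribed coordinates and $(w_t,w_{t+1})\in Q_{\kappa_t}$ for all $t$. Its \emph{output} is the vector of the first $n$ coordinates of $w_0$. A run is \emph{recurrent} if $\kappa_t$ is marked for infinitely many $t$.

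The next proof stores a sequence of symbols in the digits of one coordinate, as in Koiran, Cosnard and Garzon (1994).

\begin{lemma}\label{lm:prog}
Let $U\subset[\frac14,\frac34]^n$ be nonempty. If $U$ is compact, it is the set of outputs of the runs of a program. If $U$ is analytic, it is the set of outputs of the recurrent runs of a program.
\end{lemma}

\begin{proof}
Let $m=n$ in the first case and $m=n+1$ in the second. The state is
$$(z,\alpha,\beta,\theta)\in[\tfrac14,\tfrac34]^m\times[0,1]^m\times[0,1]^m\times[0,1].$$
Consider the following instructions. Each leaves unchanged the coordinates of $(z,\alpha,\beta)$ that it does not replace.
\begin{itemize}
\item Replace a given coordinate $y$ of $\alpha$ or $\beta$ by $0$; or by $y/2$; or by $(1+y)/2$.
\item \emph{Avoid}: require that $z\notin\prod_r(\alpha_r,\beta_r)$.
\item \emph{Visit}: either require nothing, or require that $z\in\prod_r[\alpha_r,\beta_r]$.
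\end{itemize}
Number the instructions $\iota=0,\dots,J-1$, and let instruction $\iota$ also replace $\theta$ by $2J\theta-2\iota$, which must lie in $[0,1]$. Each instruction is a finite union of polytopes. These polytopes are the $Q_\kappa$, and only the second option of \emph{visit} is marked.

Given a sequence of instructions $(\iota_t)$, prescribe $\theta_0=\sum_{t\geq0}2\iota_t(2J)^{-t-1}$. The intervals $[2\iota,2\iota+1]$ are disjoint, so the condition on $\theta$ permits this sequence and no other. Instructions of the first kind can give the coordinates of $\alpha$ and $\beta$ any dyadic values in $[0,1)$. We can therefore make the program avoid, or visit, each term of any sequence of boxes with dyadic corners in $(0,1)^m$.

If $U$ is compact, then $(0,1)^n\setminus U$ is a countable union of such open boxes. Let the program avoid them in turn.

If $U$ is analytic, it is the projection of a set $\bigcap_kW_k\subset[\frac14,\frac34]^m$, where the $W_k\subset(0,1)^m$ are open and decreasing. The maximal closed dyadic cubes contained in $W_k$ cover $W_k$. They have disjoint interiors, so each point lies in at most $2^m$ of them. List these cubes for all $k$ in one sequence, with one term for each pair formed by $k$ and a cube. A point lies in infinitely many terms if and only if it lies in every $W_k$. Let the program visit the terms in turn.
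\end{proof}

\begin{proposition}\label{prop:run}
For any program, there is an enlargement of the chain game in which the payoffs of the solutions are exactly the outputs of the runs.
\end{proposition}

\begin{proof}
Player $1$ also names a color $\kappa$ and a vertex $(v,v')$ of $Q_\kappa$. The message $m_2$ also contains a color $\hat\kappa$. The helper $h_1$ also names two colors $\kappa^{(1)},\kappa^{(3)}$ and a bit $\zeta$. Allowed profiles must satisfy
$$\kappa=\hat\kappa\ \text{ if player 1 leads},\qquad \kappa=\kappa^{(\ell_1)}\ \text{ if } b_1=1\text{ and }b_1'=0,$$
with $*$ read as $1$. Player $2$ has the additional tests
\begin{equation}\label{eq:runtests}
E_2^-[v']=E_2^+[v],\quad E_2[\one_{\ell_1=*}(v_r-\bar w_r)]=0,\quad E_2[\one_{\ell_1=*}(v_1-\zeta)]=0,
\end{equation}
where $r$ ranges over the prescribed coordinates. Subtract from (\ref{eq:pay}) its constant expectation, given by lemma \ref{lm:rigid}. Then add $\zeta$ to the payoff of player $1$, and $2\cdot\one_{\ell_1=*}v_r$ to the payoff of player $r$, for $2\leq r\leq n$.

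Consider a solution. We first show that $\kappa$ is constant on $V_k=\{T_1=k\}$ for each odd $k$. For each color $c$ we have $\one_{\kappa=c}=E_1^+[\one_{\hat\kappa=c}]$, so $\kappa$ is a function of $\omega_{F,1}$ by lemma \ref{lm:ind}(iii). The event $V_k\cap\{R_1=x_k\}$ has positive probability. On it, $b_1=1$ and $b_1'=0$, so $\kappa=\kappa^{(k\bmod4)}$. Now $V_k$ and $\kappa$ depend on $\{F\}$, while $R_1$ and $\kappa^{(k\bmod4)}$ depend on the other devices. Conditionally on this event, the two colors are therefore independent and equal, hence constant. The conditional law of $\kappa$ is its law given $V_k$, which proves the claim.

Let $\kappa_t$ be the color on $V_{2t+1}$, and let $(w_t,w_t')$ be the mean of $(v,v')$ on that event. By convexity, $(w_t,w_t')\in Q_{\kappa_t}$. By (T1), this mean does not change if we also condition on who leads. Averaging the first test in (\ref{eq:runtests}) over $V_{2t+2}$ thus gives $w_t'=w_{t+1}$. The second test gives the initial values, so $(w_t,\kappa_t)$ is a run. As $\zeta$ is independent of $\omega_F$, the third test shows that $E[\zeta]$ is the first coordinate of $w_0$. Since $P(\ell_1=*)=1/2$, the payoff is the output of the run.

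Conversely, given a run, extend the standard play as follows. At level $2t+1$, player $1$ names $\kappa_t$ and privately draws a vertex of $Q_{\kappa_t}$ with mean $(w_t,w_{t+1})$. The color $\hat\kappa$ is that of level $T_2-1$. The helper privately draws $\zeta$, with mean the first coordinate of $w_0$. When $R_1=x_k$, we have $b_1=1$ and $b_1'=0$ only if $T_1\in\{k-2,k\}$. These two levels differ modulo $4$, so the helper can name the colors of both. This play is allowed and passes the tests. By lemma \ref{lm:crit} it is a solution, and its payoff is the output.
\end{proof}

A positive affine transformation of payoffs does not affect equilibria, so a bounded set may be assumed to lie in $[\frac14,\frac34]^n$. Lemmas \ref{lm:filter} and \ref{lm:prog} and proposition \ref{prop:run} then realize every nonempty compact set, as soon as some device contains two hubs. With proposition \ref{prop:nec}, this proves case (d) of theorem \ref{th:main}.

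\section{Non-closedness}

For case (e), we must force a marked color to appear infinitely often, without setting any deadline. We attach to each level a number in $(0,1]$ which must grow geometrically as long as no marked color appears. This number is the norm of a strategy, seen as a kernel on two independent signals.

\begin{proposition}\label{prop:rec}
Suppose that players $1$ and $2$ share a second device $F'\neq F$. For any program, there is an enlargement of the chain game in which the payoffs of the solutions are exactly the outputs of the recurrent runs.
\end{proposition}

\begin{proof}
Choose $h\in F'\setminus F$, and enlarge the constrained game of proposition \ref{prop:run} further. Player $i$ names a bit $c_i$ and a sign $f_i\in\{-1,1\}$. The message $m_i$ contains a further bit $\hat c_i$. Player $h$ names $\delta\in\{1,2\}$ and a bit $d$. Allowed profiles must satisfy $\hat c_i=c_j$ if $i$ leads, and
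\begin{equation}\label{eq:sign}
f_i=(-1)^{c_id}f_j\qquad\text{if $i$ leads, $\ell_i\neq*$, $\delta=i$ and $\kappa$ is unmarked.}
\end{equation}
Each player $j\in\{1,2\}$ has the additional tests
\begin{equation}\label{eq:fair}
E_j^-[c_i]=\tfrac12\ \text{ if }\ell_j\neq*,\qquad E_j[\one_{\delta=j}]=\tfrac12,\qquad E_j[d\,\one_{\delta=i}]=\tfrac14 .
\end{equation}

Consider a solution. As before, it defines a run whose output is its payoff. Suppose that this run is not recurrent. Then there is $k_0\geq2$ such that $\kappa$ is unmarked on $\{L=k\}$ for all $k\geq k_0$.

Write $\sigma_i=\omega_{F,i}$. Let $\eta_i$ be the list of the other signals of player $i$, and $\nu_i$ its law. When $\ell_i\neq*$ we have $c_i=E_i^-[\hat c_j]$, so $c_i$ is then a function of $\sigma_i$. For $i=i(k)$, let $\mu_k$ be the law of $\sigma_i$ given $V_k$, and let
$$\rho_k=\sup\iint f_i(\sigma,\eta)\,\varphi(\sigma)\,\psi(\eta)\,d\mu_k(\sigma)\,d\nu_i(\eta),$$
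where $\varphi$ and $\psi$ range over the unit balls of $L^2(\mu_k)$ and $L^2(\nu_i)$. We have $|f_i|=1$, and product functions span a dense subspace of $L^2(\mu_k\otimes\nu_i)$. Hence $0<\rho_k\leq1$.

Fix $k\geq k_0$ and $i=i(k)$, and condition on $\{L=k,\ \delta=i\}$. Denote the resulting expectation by $E'$. Since $h\notin F$, the vectors $(\sigma_i,\sigma_j,c_i)$ and $(\eta_i,\eta_j,d)$ are independent under this conditioning. By (T1), $\sigma_i$ and $\sigma_j$ have laws $\mu_k$ and $\mu_{k+1}$. By (\ref{eq:fair}), $\eta_i$ and $\eta_j$ have laws $\nu_i$ and $\nu_j$, the bit $c_i$ is fair and independent of $\sigma_j$, and the bit $d$ is fair and independent of $\eta_j$.

For $\varphi,\psi$ in the unit balls and $a\in\{0,1\}$, set
$$\varphi_a(\sigma_j)=E'[\varphi(\sigma_i)\mid\sigma_j,\ c_i=a],\qquad\psi_a(\eta_j)=E'[\psi(\eta_i)\mid\eta_j,\ d=a].$$
By Jensen's inequality, $\|\varphi_0\|^2+\|\varphi_1\|^2\leq2$ and $\|\psi_0\|^2+\|\psi_1\|^2\leq2$. Using (\ref{eq:sign}), and then the computation familiar from Tsirelson's (1980) bound, we get
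\begin{align*}
E'[f_i\,\varphi\,\psi]&=\frac14\iint f_j\,\big[\varphi_0(\psi_0+\psi_1)+\varphi_1(\psi_0-\psi_1)\big]\,d\mu_{k+1}\,d\nu_j\\
&\leq\frac{\rho_{k+1}}4\,\sqrt2\,\big(\|\psi_0+\psi_1\|^2+\|\psi_0-\psi_1\|^2\big)^{1/2}\leq\frac{\rho_{k+1}}{\sqrt2}.
\end{align*}
So $\rho_{k+1}\geq\sqrt2\,\rho_k$ for all $k\geq k_0$. This contradicts $0<\rho_k\leq1$, so the run is recurrent.

Conversely, take a recurrent run and the solution built from it in proposition \ref{prop:run}. Device $F$ also draws independent fair bits $\gamma_1,\gamma_2,\dots$, and tells $(\gamma_k)_{k\geq T_i}$ to player $i$. Set $c_i=\gamma_{T_i}$ and $\hat c_i=\gamma_{T_i+1}$. Device $F'$ also draws a uniform $\delta$ and independent fair bits $d_0,d_1,\dots$. It sends $(d_0,d_1,\dots)$ to player $\delta$ and $(d_1,d_2,\dots)$ to the other player of $\{1,2\}$, without telling them $\delta$. It tells $\delta$ and $d=d_0$ to player $h$.

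For each of players $1$ and $2$, the new signals are fair bits independent of all the old variables. So the old tests still hold and the bets remain optimal. The tests (\ref{eq:fair}) hold by construction, and $\hat c_i=c_j$ when $i$ leads.

It remains to choose the signs. Let $q(k)$ be the least $k'\geq k$ such that $\kappa$ is marked on $\{L=k'\}$. It exists because the run is recurrent. A player at level $k$ who receives $(\epsilon_0,\epsilon_1,\dots)$ from $F'$ names
$$f=\prod_{0\leq r<q(k)-k}(-1)^{\gamma_{k+r}\epsilon_r}.$$
Suppose that $\kappa$ is unmarked on $\{L=k\}$, so that $q(k)=q(k+1)$. If $L=k$ and $\delta=i(k)$, the products of the two players differ only by the factor $(-1)^{\gamma_kd_0}$. Thus (\ref{eq:sign}) holds, and the play is a solution.
\end{proof}

Lemmas \ref{lm:filter} and \ref{lm:prog} and propositions \ref{prop:nec} and \ref{prop:rec} prove case (e), which completes the proof of theorem \ref{th:main}.

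In the games built for cases (d) and (e), every solution uses infinitely many signals, by lemma \ref{lm:rigid}. So all equilibria with finitely many signals, and in particular all Nash equilibria, have the same payoff $z$, which may be any point of the prescribed set. The constructions also have a consequence for games with integer payoffs.

\begin{corollary}
Fix $\K$. Consider the problem of deciding whether a game with integer payoffs has an equilibrium giving player $1$ a positive payoff. It is decidable if and only if no device contains two hubs. If two players share two devices, it is $\Sigma^1_1$-hard.
\end{corollary}

\begin{proof}
If no device contains two hubs, proposition \ref{prop:nec} reduces the problem to finitely many systems of polynomial inequalities, and Tarski's algorithm applies.

Otherwise, encode a two-counter machine as a program with rational data. The first $n$ coordinates stay equal to $1$, and one coordinate records the control state. A counter with value $c$ is stored as $y=2^{-c}$. Increments and decrements halve and double $y$, and a zero test distinguishes $y=1$ from $y\leq1/2$. The halting state has no successor. The runs are then the infinite computations from the initial configuration.

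Our constructions are effective and preserve rationality. With $z=0$, proposition \ref{prop:run} and lemma \ref{lm:filter} give a game whose payoff set is $\{0\}$ if the machine halts, and $\{0,(1,\dots,1)\}$ otherwise. Denominators can be cleared, and halting is undecidable (Minsky, 1967).

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a computation that visits its initial control state infinitely often (Alur and Henzinger, 1994). The last claim follows by marking the transitions from that state and using proposition \ref{prop:rec}.
\end{proof}

Our games rely on many exact indifferences, and we do not know which payoff sets occur in generic games in cases (d) and (e). We also leave open which families $(EP_\K(G))_\K$ a single game can generate as the network varies.

\appendix
\section{Proof of proposition \ref{prop:nec}}

\textbf{Analyticity.} Take signals in $[0,1]$ and identify a play with the joint law of signals and actions. Such laws lie in a compact metrizable space of probability measures. Independence of the $\omega_F$ is a closed condition. So is (\ref{eq:eq}), once written as
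\begin{equation}\label{eq:weak}
E\big[\varphi\,\one_{s_i=a}\,(u_i(s)-u_i(t_i,s_{-i}))\big]\geq0
\end{equation}
for all $a,t_i\in S_i$ and all continuous functions $\varphi\geq0$ of the signals of player $i$. The action $s_i$ is a function of these signals if and only if $\inf_\varphi E|\one_{s_i=a}-\varphi|=0$ for all $a$, which is a $G_\delta$ condition. The equilibria thus form a Polish space, on which the payoff is continuous.\\

\noindent\textbf{Compactness.} Assume that no two players share two devices. We use the weak regularity argument of Frieze and Kannan (1999). That weak regularity suffices under an intersection condition of this kind is known for hypergraphs (Kohayakawa, Nagle, R\"odl and Schacht, 2010).

Fix a play, a player $i$, an action $a\in S_i$ and an integer $q\geq1$. We claim that there are $q^2$ binary functions of $\omega_{F,i}$, for each $F\ni i$, with the following property. If $\pi_{i,a,q}$ is the conditional expectation of $\one_{s_i=a}$ given all these bits, then
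\begin{equation}\label{eq:reg}
\Big|E\Big[(\one_{s_i=a}-\pi_{i,a,q})\prod_{F\ni i}\varphi_F(\omega_{F,i})\Big]\Big|\leq\frac1q
\end{equation}
for all Borel functions $\varphi_F$ with values in $[0,1]$.

To see this, start with no bits. If (\ref{eq:reg}) fails, it fails for some indicator functions $\varphi_F$, by multilinearity. Adding these to the list of bits raises $E[\pi_{i,a,q}^2]$ by more than $1/q^2$. This can happen at most $q^2$ times, and we complete the list with constant bits.

Let $\chi_{F,i}$ be the infinite sequence of the bits of $\omega_{F,i}$ so obtained, for all $a$ and $q$. Let $Y$ be the indicator that finitely many bits of $\chi$, and the actions $s_{-i}$, take specified values. Fix the signals of the devices that do not contain $i$. Every other player belongs to at most one of the remaining devices, so $Y$ becomes a product $\prod_{F\ni i}Y_F(\omega_F)$ of indicators. Applying (\ref{eq:reg}) to $\varphi_F=E[Y_F\mid\omega_{F,i}]$ and integrating gives
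\begin{equation}\label{eq:reg2}
\big|E[(\one_{s_i=a}-\pi_{i,a,q})\,Y]\big|\leq1/q .
\end{equation}

Now take a sequence of equilibria. Each $\pi_{i,a,q}$ is a $[0,1]$-valued function of a fixed finite set of coordinates of $\chi$. Along a subsequence, all these functions converge, and the law of $(\chi,s)$ converges weakly. Under the limit law, the vectors $\chi_F$ are independent and (\ref{eq:reg2}) holds. So does (\ref{eq:weak}), for continuous functions $\varphi\geq 0$ of the bits of player $i$.

Let $\pi_{i,a}$ be a weak limit point of $(\pi_{i,a,q})_q$ in $L^2$ of the limit law. It is a function of the bits of player $i$, and (\ref{eq:reg2}) gives
$$P(s_i=a\mid\chi,s_{-i})=\pi_{i,a}.$$
Given $\chi$, the actions are therefore independent, and the law of each depends only on that player's bits. So the limit law is generated by the signals $\chi_F$ together with private randomization. By (\ref{eq:weak}), this play is an equilibrium. Its payoff is the limit of the payoffs along the subsequence, so $EP_\K(G)$ is compact.\\

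\noindent\textbf{Semi-algebraicity.} Assume that no device contains two hubs. In particular, no two players share two devices. Take an equilibrium, and let $\mu$ be the law of $s$. Replace the signal of each player who is not a hub by his action. The play remains an equilibrium, and the conditions (\ref{eq:eq}) for these players now involve only $\mu$.

Let $i$ be a hub. For $F\ni i$, let $\beta_F(\cdot\mid x)$ be the conditional law of the actions of $F\setminus\{i\}$ given $\omega_{F,i}=x$. The members of $F\setminus\{i\}$ belong to no other device. Hence the belief of player $i$ is the product of the laws $\beta_F(\cdot\mid\omega_{F,i})$, for $F\ni i$, and of the marginal of $\mu$ on the remaining players. After a Borel change on a null set, the strategy of each hub is a best reply to this belief at \emph{every} vector of signals.

Following Rosset, Gisin and Wolfe (2018), we now vary the law of one signal $\omega_{F,i}$ of a hub, keeping $\beta_F$, the strategies and the other devices fixed. The law $\mu$ is the mean of the conditional laws $\mu_x$ of $s$ given $\omega_{F,i}=x$. The mean of a bounded random vector lies in the convex hull of its values. By Carath\'eodory's theorem, some law of $\omega_{F,i}$ supported on at most $|S|$ points therefore gives the same $\mu$. This change affects neither $\mu$ nor the belief of any hub at a given vector of signals, so the play remains an equilibrium.

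Repeating this for each signal of each hub, we reach an equilibrium with the same payoff in which every signal takes at most $|S|$ values. With such signals there are finitely many profiles of strategies. For each of them, the equilibrium conditions are polynomial inequalities in the laws of the $\omega_F$, and the payoff is polynomial in these laws. By the Tarski--Seidenberg theorem, $EP_\K(G)$ is semi-algebraic. \rule{0.5em}{0.5em}

\end{document}
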